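\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Failure of Superlinear Convergence from Almost Every Initial Iterate of a Longest-Step Dual HKM Algorithm on a Class of Linear Semi-definite Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor-corrector interior point algorithm on the homogeneous feasibility model of a linear semi-definite feasibility problem is stated in \cite{Sim} to converge superlinearly, under strict complementarity, whenever its initial iterate is dual feasible. We study how much a condition on the initial iterate can achieve when this algorithm uses the dual HKM direction and the longest predictor step that it permits. We consider problems of order $n\ge3$ with $m$ equations, $n+1\le m\le n(n-1)/2+1$, and a prescribed solution of rank one. For all admissible neighborhood parameters and almost all constraint matrices, we prove a dichotomy. Either the problem is strictly feasible, and convergence is finite or quadratic from every initial iterate. Or the solution is unique and strictly complementary, and Q-superlinear convergence fails from almost every initial iterate, and also from almost every dual feasible one. The second case has positive measure, so the statement in \cite{Sim} does not hold. In that case we also construct exceptional dual feasible initial iterates with quadratic convergence, so ``almost every'' cannot be replaced by ``every''.
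\end{abstract}

\section{Introduction}

The predictor-corrector algorithm of Mizuno, Todd and Ye converges quadratically on linear programs \cite{Ye}. For semi-definite programs (SDPs), its local behavior is harder to analyze. An example of Kojima, Shida and Shindoh \cite{Kojima} suggests that the iterates have to be forced to approach the central path tangentially. Superlinear convergence has accordingly been obtained by shrinking the neighborhood of the path \cite{Kojima,Luo}, by imposing conditions on the generated sequence \cite{Potra1}, or by restricting the scaling matrices of the corrector step \cite{Ji}. The recent paper \cite{MST} uses higher-order predictors built from weighted AHO paths.

Sim \cite{Sim1,Sim6,Sim} takes another approach for linear semi-definite feasibility problems (LSDFPs). The algorithm is left unchanged, and a condition is placed on the initial iterate. The aim of \cite{Sim} is to find a condition that can be met in practice. Its Theorem 4.1 states that, under strict complementarity, the homogeneous algorithm of Potra and Sheng \cite{Potra} satisfies
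\begin{equation}\label{super}
\mu_{k+1}/\mu_k\to0
\end{equation}
from every dual feasible initial iterate in its neighborhood. Here $\mu_k$ is the normalized duality gap, and the predictor step length may be any number in a specified interval $[\alpha_1,\alpha_2]$.

In this paper, we ask how large the set of initial iterates that give (\ref{super}) really is. One slow run would not settle this, since a stronger but still practical condition might exclude it. We use the dual HKM direction, as \cite{Sim} does, and the longest step $\alpha_2$. Our problems ask for $X\succeq0$ with
\[
\Tr(A_iX)=x^TA_ix,\quad i=1,\dots,m,
\]
where $x\in\R^n$ is nonzero, $n\ge3$ and $n+1\le m\le n(n-1)/2+1$. They express the recovery of $xx^T$ from $m$ linear measurements.

Theorem \ref{main} classifies these problems for almost all $A_1,\dots,A_m$. If the problem is strictly feasible, no condition on the initial iterate is needed. Otherwise $xx^T$ is the only solution and all assumptions of \cite{Sim} hold, yet the dual feasible initial iterates that give (\ref{super}) form a nonempty set of measure zero among all dual feasible ones. Hence no condition that admits a set of initial iterates of positive measure can repair Theorem 4.1 of \cite{Sim}, whether or not dual feasibility is kept. Remark \ref{gap} locates the gap in its proof. The closest negative result that we know in the literature is the example in \cite{Kojima}, which concerns one SDP and does not exclude superlinear convergence from almost all initial iterates.

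The proof has three steps. A superlinear run must, in suitable coordinates, accumulate at the zeros of an explicit cubic map. Near these zeros the iteration is strongly expanding in $n-1$ directions, so the points that stay there form a very thin set. Finally, any number of iterations loses at most one dimension, so almost no run reaches this set. Block scaling by $\sqrt\mu$ is a known device, see \cite{Lu,Sim2}. Proposition \ref{center} is related to the convergence to the analytic center proved for linear programs in \cite{Gonzaga}. The expansion argument uses the standard invariant cone method of hyperbolic dynamics \cite{Katok}.

Section \ref{sec:model} describes the problems and their homogeneous feasibility model. Section \ref{sec:alg} states the algorithm and introduces the coordinates. The main result is proved in Section \ref{sec:main}, and Section \ref{sec:conc} concludes the paper. The appendix contains the proof of the third step.

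\subsection{Notations}

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$. We let $\ip{X}{Y}=\Tr(XY)$ and $\sym(H)=(H+H^T)/2$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $e_1$ is the first unit vector. ``Null'' and ``almost every'' refer to Lebesgue measure on the manifold in question.

Throughout, $q=n-1$ and $\nu=n+1$. The space $\E$, of dimension $N=1+n(n+1)/2$, consists of the matrices
\[
[\tau,\xi,u,W]:=\begin{pmatrix}\tau&0&0\\0&\xi&u^T\\0&u&W\end{pmatrix},
\qquad \tau,\xi\in\R,\ u\in\R^q,\ W\in S^q .
\]
We call $u$ the off-diagonal block and $W$ the last block, and we put $F=[1,1,0,0]$.

\section{Rank-One Feasibility Problems and their Homogeneous Feasibility Model}\label{sec:model}

The algorithm is invariant under congruence, so we take $x=e_1$. The \emph{data} are $A_1,\dots,A_m\in S^n$, and the problem is to find
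\begin{equation}\label{P}
X\in S^n_+\quad\text{with}\quad \Tr(A_iX)=b_i:=(A_i)_{11},\quad i=1,\dots,m.
\end{equation}
We regard (\ref{P}) as an SDP with zero objective. A matrix $Y\in S^n_+$ is \emph{dual feasible} if $Y=-\sum y_iA_i$ for some $y$. We assume throughout that
\begin{equation}\label{range}
n\ge3,\qquad n+1\le m\le n(n-1)/2+1 .
\end{equation}
With $\ell=n(n+1)/2-m$, this says that $2\le q\le\ell<\dim S^q$. Let $K\subset S^n$ be the orthogonal complement of $A_1,\dots,A_m$.

\begin{proposition}\label{generic}
For almost all data, $A_1,\dots,A_m$ are linearly independent and
\[
K=\left\{\begin{pmatrix}\ip{\Gamma}{H}&(\Lambda H)^T\\ \Lambda H&H\end{pmatrix}: H\in M\right\},
\]
where $M\subset S^q$ is a subspace of dimension $\ell$, $\Gamma\in M$, and $\Lambda:M\to\R^q$ is linear. Moreover:
\begin{enumerate}[(a)]
\item No nonzero $v\in\R^q$ has $vv^T\in M^\perp$.
\item The set $\mathcal D=\{(\zeta,H)\in\R^q\times M: H\zeta=0,\ M\zeta+H\R^q\ne\R^q\}$ has dimension less than $\ell$.
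\item Exactly one of $M$ and $M^\perp$ meets $S^q_{++}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The map from independent data to $K$ is a submersion onto a Grassmannian. The triples $(M,\Lambda,\Gamma)$ parametrize an open subset of full measure there. It is therefore enough to check (a)--(c) for almost every basis $H_1,\dots,H_\ell$ of $M$.

For fixed $v\ne0$, the equations $v^TH_iv=0$ are $\ell$ independent conditions on the basis. The direction of $v$ has only $q-1<\ell$ parameters. This gives (a).

For (b), note that a generic $M$ contains an invertible matrix and satisfies $Me_1=\R^q$. So the parts of $\mathcal D$ with $\zeta=0$ and with $H=0$ have dimensions less than $\ell$ and less than $q$, respectively. For $\lambda\ne0$ and $\zeta\ne0$, the vector $\sum\lambda_iH_i\zeta$ is a surjective linear function of the basis. By Sard's theorem, for almost every basis, zero is a regular value of $(\lambda,\zeta)\mapsto\sum\lambda_iH_i\zeta$ on this domain. The rest of $\mathcal D$ is then empty.

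For (c), the two subspaces cannot both meet $S^q_{++}$. If neither does, then $M$ contains a nonzero matrix of $S^q_+$. It thus lies on the frontier of the open semialgebraic set of subspaces that meet $S^q_{++}$, and this frontier is null.
\end{proof}

We call data with these properties \emph{generic}. Properties (a)--(c) are invariant under congruences of $S^q$.

\begin{proposition}\label{cases}
Let the data be generic. If $M$ meets $S^q_{++}$, then (\ref{P}) is strictly feasible. Otherwise $e_1e_1^T$ is its only solution, strict complementarity holds, and there is a positive definite dual feasible matrix.
\end{proposition}
\begin{proof}
In the first case, add to $e_1e_1^T$ a small positive multiple of an element of $K$ with $H\succ0$. In the second case, take $S\in M^\perp\cap S^q_{++}$. Then $\diag(0,S)\in K^\perp$ is a dual solution that is strictly complementary to $e_1e_1^T$. Also $M\cap S^q_+=\{0\}$. This gives uniqueness, and it gives $K\cap S^n_+=\{0\}$, so that $K^\perp$ meets $S^n_{++}$.
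\end{proof}

\begin{remark}\label{positive}
In the second case, all assumptions of \cite{Sim} on the problem hold. Since $\ell<\dim S^q$, the subspaces $M$ for which $M^\perp$ meets $S^q_{++}$ form a nonempty open set. The second case therefore has positive measure for every pair $(n,m)$ in (\ref{range}). The smallest pair is $(3,4)$.
\end{remark}

Let
\[
L=\{\diag(\tau,X)\in\E:\Tr(A_iX)=b_i\tau,\ i=1,\dots,m\}=\R F\oplus\diag(0,K).
\]
Its orthogonal complement in $\E$ is $L^\perp=\{\diag(b^Ty,-\sum y_iA_i):y\in\R^m\}$. The homogeneous feasibility model \cite{Potra,Sim} asks for positive semi-definite matrices $\hat X=\diag(\tau,X)\in L$ and $\hat Y=\diag(\kappa,Y)\in L^\perp$. From now on we omit the hats, so that $X,Y\in\E$.

\section{An Infeasible Interior Point Algorithm on the Homogeneous Feasibility Model}\label{sec:alg}

For positive definite $X,Y\in\E$, put
\[
\mu=\ip XY/\nu,\qquad d(X,Y)^2=|Y^{1/2}XY^{1/2}/\mu-I|^2=\Tr\big((XY/\mu-I)^2\big).
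\]
The following is Algorithm 4.1 of \cite{Sim} with the step length $\alpha_2=1-t_k$ and without the tolerance tests. The Newton equations there have been multiplied by $Y^{-1/2}$ on both sides and written for the end points of the full steps. As in \cite{Potra}, the corrector aims at the gap of the predicted point.

\begin{algorithm}\label{alg}
Given $\beta_1,\beta_2$ with $0<\beta_2^2/(2(1-\beta_2)^2)\le\beta_1<\beta_2<1/2$, and positive definite $X_0,Y_0\in\E$ with $d(X_0,Y_0)\le\beta_1$. For $k=0,1,\dots$, set $(X,Y)=(X_k,Y_k)$ and perform the following steps.
\begin{description}
\item[Predictor step.] Find $(X^p,Y^p)\in L\times L^\perp$ with
\begin{equation}\label{pred}
X^p+\sym(XY^pY^{-1})=X.
\end{equation}
Let $t_k\ge0$ be the least number such that $t(X,Y)+(1-t)(X^p,Y^p)$ is a positive definite pair with $d\le\beta_2$ for all $t\in(t_k,1]$. If $t_k=0$, stop. Otherwise let $(\bar X,\bar Y)$ be this pair at $t=t_k$, and let $\mu_{k+1}=t_k\mu_k$.
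\item[Corrector step.] Find $X^+\in\bar X+L$ and $Y^+\in\bar Y+L^\perp$ with
\begin{equation}\label{corr}
X^+-\bar X+\sym\big((\bar XY^+-\mu_{k+1}I)\bar Y^{-1}\big)=0,
\end{equation}
and set $(X_{k+1},Y_{k+1})=(X^+,Y^+)$.
\end{description}
\end{algorithm}

We write $\beta=\beta_2$. Both systems are uniquely solvable at every positive definite pair and for every subspace $L$, because $H\mapsto\sym(XHY^{-1})$ is a positive definite operator. They are invariant under congruence and under positive scaling of $X$ or $Y$. The predicted and corrected points both have gap $\mu_{k+1}$, and $d(\bar X,\bar Y)=\beta$. From the global analysis of the algorithm we use only the following fact: the corrector sends a positive definite pair with $d\le\beta_2$ to one with $d\le\beta_1$ \cite{Potra,Potra1,Sim1}.

We call the pair of cosets $(X/\mu+L,\ Y/\mu+L^\perp)$ the \emph{path} of $(X,Y)$. It determines the infeasible central path being followed, and both steps preserve it. With $(X^\circ,Y^\circ)=(X_0,Y_0)/\mu_0$, orthogonality of $X-\mu X^\circ$ and $Y-\mu Y^\circ$ gives
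\begin{equation}\label{bounded}
\ip{X}{Y^\circ}+\ip{X^\circ}{Y}=\nu+\mu\ip{X^\circ}{Y^\circ}.
\end{equation}
Hence all points of a run are bounded.

We treat two \emph{classes} of initial iterates together: all of them, and the dual feasible ones. A pair is dual feasible if the lower block of $Y$, of order $n$, equals $-\sum y_iA_i$. In this class, measure is taken in the variables $(X,\kappa,y)$. The next result is proved in the appendix.

\begin{proposition}\label{rank}
In either class, the following holds for almost all data and almost every initial iterate. The run is infinite. For every $k\ge1$, the $k$th iterate is locally an analytic function of the initial iterate, and the kernel of its differential has dimension at most one.
\end{proposition}

\subsection{Scaled Coordinates}

From here until Theorem \ref{main}, the data are generic and $M^\perp$ meets $S^q_{++}$. Let $\Pi$ be the orthogonal projection of $S^q$ onto $M$. For a pair with gap $\mu$, put $s=\sqrt\mu$ and $D=\diag(1,1,sI)$. Its \emph{scaled form} is
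\[
D^{-1}XD^{-1}=[\tau,\xi,u,W],\qquad s^{-2}DYD=[\kappa,\eta,v,S].
\]
It has gap one. The scaling replaces $L$ and $L^\perp$ by
\begin{align*}
L_s&=\{[\tau,\xi,u,W]: W\in M,\ u=s\Lambda W,\ \xi-\tau=s^2\ip\Gamma W\},\\
L_s^\perp&=\{[\kappa,\eta,v,S]:\kappa+\eta=0,\ \Pi S=-s^2\eta\Gamma-2s\Lambda^*v\}.
\end{align*}
These subspaces depend analytically on $s\in\R$. The scaled pairs with a given path satisfy
\begin{equation}\label{fibre}
\begin{gathered}
W-W^\circ\in M,\qquad u=s\big(c+\Lambda(W-W^\circ)\big),\qquad
\xi-\tau=s^2\big(c'+\ip{\Gamma}{W-W^\circ}\big),\\
\kappa+\eta=h,\qquad \Pi S=s^2(\Theta-\eta\Gamma)-2s\Lambda^*v .
\end{gathered}
\end{equation}
Here $W^\circ\in M^\perp$, $c\in\R^q$, $c'\in\R$, $h>0$ and $\Theta\in M$ are linear coordinates of the path. Dual feasibility means $\Theta=0$.

We normalize (\ref{fibre}) as follows. The set $(W^\circ+M)\cap S^q_+$ is compact and contains a positive definite matrix. The maximizer of $\log\det$ on it has its inverse in $M^\perp$. Replace $W^\circ$ by this maximizer, adjusting $c$ and $c'$. Then apply $(X,Y)\mapsto(TXT,T^{-1}YT^{-1})$ with $T=\diag(\sqrt{h/2}\,I_2,(W^\circ)^{-1/2})$. Keeping the same letters for the transformed quantities, we obtain (\ref{fibre}) with
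\[
W^\circ=I\in M^\perp,\qquad h=2 .
\]
Put
\[
e=(\kappa-1,\ W-I,\ S-\Pi S-I)\in\R\times M\times M^\perp .
\]
Equations (\ref{fibre}) and the gap equation $2\tau+(\xi-\tau)\eta+2u^Tv+\ip WS=\nu$ express the scaled pair as a polynomial in $(s,v,e)$, equal to $(I,I)$ at the origin. Thus $(s,v,e)$, with $s>0$, are coordinates on the $N$-dimensional manifold of pairs with the given path. Together with the path, they are coordinates on the whole class.

Along a run, the scaled iterates and predicted points stay in a compact set of positive definite pairs. Indeed, $\tau,\xi,S$ are bounded by (\ref{bounded}), while $\kappa+\eta=2$ and $\Tr W=q$. So both matrices are bounded, and the eigenvalues of their product lie in $[1-\beta,1+\beta]$.

Write $[\tau^p,\xi^p,u^p,W^p]\in L_s$ and $[\kappa^p,\eta^p,v^p,S^p]\in L_s^\perp$ for the solution of (\ref{pred}) at a scaled pair. The predicted point with parameter $t$, scaled with its own $s^+=s\sqrt t$, has
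\begin{equation}\label{bar}
\begin{gathered}
\bar v=\sqrt t\,v+\frac{1-t}{\sqrt t}\,v^p,\qquad
\bar W=W+\frac{1-t}{t}\,W^p,\qquad
\bar\kappa=\kappa+\frac{1-t}{t}\,\kappa^p,\\
\bar\tau=t\tau+(1-t)\tau^p,\qquad \bar S=tS+(1-t)S^p .
\end{gathered}
\end{equation}

\begin{proposition}\label{expand}
The scaled solution of (\ref{pred}) is analytic in $(s,v,e)$ wherever the scaled pair is positive definite. At $(s,v)=0$ it equals $(\tau F,[0,0,0,S])$. The function $v^p$ is odd in $(s,v)$, and $W^p,\kappa^p$ are even. With $\rho=|s|+|v|$, near the origin we have $\kappa^p=O(\rho^2)$ and
\begin{align*}
v^p&=\tfrac12(sc+v)+O(\rho|e|+\rho^3),\\
W^p&=s^2(\Theta-\Gamma)+s\Lambda^*(sc-v)-\tfrac12\Pi(s^2cc^T+vv^T)+O(\rho^2|e|+\rho^4).
\end{align*}
\end{proposition}
\begin{proof}
Analyticity follows from unique solvability, and the value at $(s,v)=0$ is checked by substitution. Changing the sign of $(s,v)$ conjugates the scaled pair and $L_s$ by $\diag(I_2,-I)$. This gives the parity statements, and reduces the expansions to the case $e=0$.

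In that case $W=I$, $u=sc$ and $S=I+\Pi S$. The terms of first order in the off-diagonal block of (\ref{pred}) give $v^p+\frac12(u-v)=u$. The terms up to second order in the last block give
\[
W^p+S^p-I+\sym\big((u-v)(v^p)^T\big)+vv^T-\Pi S=0 .
\]
Hence $W^p=\Pi S-\Pi S^p-\frac12\Pi(uu^T+vv^T)$ to second order. It remains to insert $\Pi S=s^2(\Theta-\Gamma)-2s\Lambda^*v$ and $\Pi S^p=-2s\Lambda^*v^p+O(\rho^4)$.
\end{proof}

We define $\zeta$ by $v=s(2\zeta-c)$. By Proposition \ref{expand}, the quotients $v^p/s$, $W^p/s^2$ and $\kappa^p/s^2$ are analytic in $(s,\zeta,e)$, also at $s=0$. Their values at $(0,\zeta,0)$ are $\zeta$,
\[
Q(\zeta):=\Theta-\Gamma+2\Lambda^*(c-\zeta)-\tfrac12\Pi\big(cc^T+(2\zeta-c)(2\zeta-c)^T\big),
\]
and a scalar that we denote by $\chi(\zeta)$. The cubic map that governs superlinear convergence is
\[
G:\R^q\to\R^q,\qquad G(\zeta)=Q(\zeta)\zeta .
\]
We call the path \emph{regular} if $G'$ is invertible at every zero of $G$. Then $G$ has finitely many zeros, and $Q(0)=G'(0)$ is invertible.

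\begin{proposition}\label{regular}
In either class, for almost all data under consideration, almost every path is regular.
\end{proposition}
\begin{proof}
Fix $M$, $\Lambda$ and the coordinates of the path, and vary $\Gamma$. The matrix $T$ does not depend on $\Gamma$. Hence $Q=R+Q_0$, where $Q_0:\R^q\to M$ is fixed and $R\in M$ is an invertible affine function of $\Gamma$.

By Proposition \ref{generic}(b), the closure of the semialgebraic set $\{H-Q_0(\zeta):(\zeta,H)\in\mathcal D\}$ is null in $M$. For $R$ outside it, the differential of $(\zeta,R)\mapsto(R+Q_0(\zeta))\zeta$ at each zero has image $M\zeta+Q(\zeta)\R^q=\R^q$. By Sard's theorem, zero is a regular value of $G$ for almost every $R$. Fubini's theorem completes the proof.
\end{proof}

\section{Failure of Superlinear Convergence}\label{sec:main}

We first find what (\ref{super}) forces on a run. We use the block inverse formula
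\begin{equation}\label{inverse}
[\bar\kappa,\bar\eta,\bar v,S]^{-1}=\diag(1/\bar\kappa,0,S^{-1})+\frac{ww^T}{\gamma},
\quad w=(0,1,-S^{-1}\bar v),\quad \gamma=\bar\eta-\bar v^TS^{-1}\bar v .
\end{equation}

\begin{proposition}\label{center}
If an infinite run has $t_k\to0$, then $v_k\to0$, $e_k\to0$ and $(\bar W_k-I)\bar v_k\to0$.
\end{proposition}
\begin{proof}
Consider any subsequence along which the $k$th iterate, its predicted point and the next iterate converge in scaled form. We denote the limits by plain, barred and plus symbols. All three have $s=0$, and they satisfy (\ref{corr}) with gap one and the subspace $L_0$.

\emph{Step 1: $v_k\to0$.} By (\ref{bar}) and boundedness, the limiting solution of (\ref{pred}) has $v^p=0$, $W^p=0$ and $\kappa^p=0$. Let $z$ and $Z$ be the off-diagonal and last blocks of $Y^{-1}$. Then (\ref{pred}) gives $WS^pz=0$ and $\sym(WS^pZ)=W\succ0$. The second equation shows that $S^p$ is invertible. Hence $z=0$, and so $v=0$.

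Thus $v_k\to0$. By (\ref{bar}) and Proposition \ref{expand}, every limit has $v^+=0$, $\bar\tau=\tau$ and $\bar S=S$.

\emph{Step 2: the scalar entries.} By (\ref{inverse}), the first two diagonal entries of (\ref{corr}) are
\[
\bar\kappa(\tau^+-\tau)+\tau\kappa^+-1=0,\qquad \gamma(\tau^+-\tau)+\tau\eta^+-1=0 .
\]
Adding them and using $\kappa^++\eta^+=\bar\kappa+\bar\eta=2$, we obtain
\[
\tau^+-1=-\frac{\bar\eta-\gamma}{\bar\kappa+\gamma}\,(\tau-1).
\]
Since $(1-\beta)\bar X^{-1}\preceq\bar Y\preceq(1+\beta)\bar X^{-1}$, the numbers $\tau\bar\kappa$, $\tau\bar\eta$ and $\tau\gamma$ lie in $[1-\beta,1+\beta]$. The fraction therefore has absolute value at most $\beta/(1-\beta)<1$. Choosing a limit with $|\tau^+-1|=\limsup|\tau_k-1|$ shows that $\tau_k\to1$. The two equations then give $\kappa^+=\eta^+=1$.

The off-diagonal block of (\ref{corr}), and after it the last block, now reduce to
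\begin{equation}\label{last}
(\bar WS^+-I)S^{-1}\bar v=0,\qquad W^+-\bar W+\sym\big((\bar WS^+-I)S^{-1}\big)=0 .
\end{equation}
Here $\bar W,W^+\in I+M$ and $S,S^+\in M^\perp$.

\emph{Step 3: the last block.} Let $\phi(S)=\Tr S-\log\det S$. We show that $\phi(S^+)<\phi(S)$ unless $S^+=S$. Take an orthonormal eigenbasis of $S^{-1/2}(S^+-S)S^{-1/2}$, with eigenvalues $\delta_i>-1$. Let $1+\epsilon_i$ be the diagonal entries of $S^{1/2}\bar WS^{1/2}$ in this basis. Because $\bar X$ is block diagonal,
\[
\sum\epsilon_i^2\le|\bar W^{1/2}S\bar W^{1/2}-I|^2\le\beta^2<1/4 .
\]
The inner product of the second equation in (\ref{last}) with $S^+-S$ gives
\[
\sum r_i=0,\qquad r_i:=(1+\epsilon_i)\delta_i^2+\epsilon_i\delta_i=\delta_i\big((1+\epsilon_i)(1+\delta_i)-1\big).
\]
Each $r_j$ is at least $-\epsilon_j^2/(4(1+\epsilon_j))\ge-\epsilon_j^2/2$. Hence $r_i<\frac12(\frac12+\epsilon_i)(\frac12-\epsilon_i)$. If $(1+\epsilon_i)(1+\delta_i)\le\frac12$, we would also have
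\[
r_i\ge-\frac{\delta_i}2\ge\frac{\frac12+\epsilon_i}{2(1+\epsilon_i)} .
\]
These bounds are incompatible, since $(1+\epsilon_i)(\frac12-\epsilon_i)<1$. So $(1+\epsilon_i)\min\{1,1+\delta_i\}>\frac12$ for all $i$. Using $\Tr(S^+-S)=\ip{\bar W}{S^+-S}$ and $\sum r_i=0$, we get
\begin{align*}
\phi(S^+)-\phi(S)&=\sum\big(\delta_i-\log(1+\delta_i)-(1+\epsilon_i)\delta_i^2\big)\\
&\le\sum\delta_i^2\Big(\frac1{2\min\{1,1+\delta_i\}}-(1+\epsilon_i)\Big),
\end{align*}
which is negative unless $S^+=S$.

Choose a limit with $\phi(S^+)=\limsup\phi(S_k)$. Then $S^+=S$, and (\ref{last}) gives $W^+=S^{-1}$. Hence $\ip{S^{-1}-I}{S-I}=0$, so $S=I$. As $I$ is the unique minimizer of $\phi$, it follows that $S_k\to I$. In every limit, (\ref{last}) now says that $(\bar W-I)\bar v=0$ and $W^+=I$.
\end{proof}

\begin{proposition}\label{zeros}
If an infinite run with a regular path has $t_k\to0$, then $\zeta_k$ is bounded and all its accumulation points are zeros of $G$.
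\end{proposition}
\begin{proof}
Let $\rho_k=s_k+|v_k|$, and take any subsequence with $(s_k,v_k)/\rho_k\to(\hat s,\hat v)$. By Propositions \ref{expand} and \ref{center}, $(v_k^p/\rho_k,\ W_k^p/\rho_k^2)$ tends to
\[
(a,H)=\begin{cases}
\big(\tfrac12\hat v,\ -\tfrac12\Pi(\hat v\hat v^T)\big)&\text{if }\hat s=0,\\[2pt]
\big(\hat s\zeta,\ \hat s^2Q(\zeta)\big),\ \text{where }\zeta=\lim\zeta_k,&\text{if }\hat s>0.
\end{cases}
\]
This pair is nonzero, because $Q(0)\ne0$. Since $\bar v_k$ and $\bar W_k$ are bounded, (\ref{bar}) shows that $\rho_k^2/t_k$ is bounded. Let it tend to $\omega$ along a further subsequence.

If $\omega=0$, the scaled predicted points tend to $(I,I)$, although they have $d=\beta$. So $\omega>0$, and Proposition \ref{center} gives $Ha=0$. If $\hat s=0$, this implies $|\Pi(\hat v\hat v^T)|^2=\hat v^T\Pi(\hat v\hat v^T)\hat v=0$, contrary to Proposition \ref{generic}(a). Therefore $\hat s>0$ and $G(\zeta)=0$.
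\end{proof}

We next describe one iteration near a zero of $G$. At $s^+=0$ we have $\bar X-I\in L_0$ and $\bar Y-I\in L_0^\perp$. With $U=X^+-I\in L_0$ and $V=Y^+-I\in L_0^\perp$, equation (\ref{corr}) becomes
\begin{equation}\label{error}
U+\sym(\bar XV\bar Y^{-1})=\sym\big((\bar X-I)(I-\bar Y^{-1})\big).
\end{equation}

\begin{proposition}\label{local}
Let the path be regular and let $G(\zeta^*)=0$. Near $(s,\zeta,e)=(0,\zeta^*,0)$ there are analytic functions $\omega>0$, $f$ and $g$ such that, for $s>0$, one iteration is given by
\[
s^+=s^2/\sqrt{\omega(s,\zeta,e)},\qquad v^+=f(s,\zeta,e),\qquad e^+=g(s,\zeta,e).
\]
At $(0,\zeta^*,0)$, the functions $f$ and $g$ vanish and $\partial f/\partial\zeta$ is invertible.
\end{proposition}
\begin{proof}
Parametrize the predictor segment by $\omega=s^2/t\ge s^2$. As $(s,e)\to0$, formula (\ref{bar}) shows that the scaled predicted point approaches
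\begin{equation}\label{model}
\bar X=[1,1,0,I+\omega Q(\zeta)],\qquad \bar Y=[1+\omega\chi(\zeta),\,1-\omega\chi(\zeta),\,\sqrt\omega\,\zeta,\,I],
\end{equation}
uniformly for bounded $\zeta$ and $\omega$. At $\zeta=\zeta^*$, where $Q\zeta=0$,
\[
\Tr\big((\bar X\bar Y-I)^2\big)=2\omega|\zeta^*|^2+\omega^2\big(2\chi(\zeta^*)^2+|Q(\zeta^*)|^2\big).
\]
Since $Q(0)\ne0$, this has positive derivative for $\omega>0$. It equals $\beta^2$ at a single $\omega^*>0$. The pair (\ref{model}) is positive definite on $[0,\omega^*]$, because as long as it is, the eigenvalues of its product stay at least $1-\beta$. Hence, for nearby $(s,\zeta,e)$, the segment first leaves the neighborhood at a parameter close to $\omega^*$.

Near $(0,\zeta^*,0,\omega^*)$, the predicted point is analytic in $(s,\zeta,e,\omega)$. The implicit function theorem gives $\omega(s,\zeta,e)$, and (\ref{corr}) gives $f$ and $g$.

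At $(0,\zeta,0)$, by (\ref{inverse}) and (\ref{model}), the right-hand side of (\ref{error}) is
\begin{equation}\label{rhs}
\gamma^{-1}\sym(\hat aw^T),\qquad \hat a=(0,0,a),
\end{equation}
with $a=\omega^{3/2}G(\zeta)$. So $f$ and $g$ vanish at $\zeta^*$. As $G'(\zeta^*)$ is invertible, it remains to show that the linear map from $a$ in (\ref{rhs}) to the off-diagonal block of $V$ is injective.

Suppose that this block is zero. Then $U=[\lambda,\lambda,0,H]$ and $V=[\lambda',-\lambda',0,H']$, with $H\in M$ and $H'\in M^\perp$. The first two diagonal entries of (\ref{error}) give $\lambda+\lambda'/\bar\kappa=\lambda-\lambda'/\gamma=0$, so $\lambda=\lambda'=0$. The off-diagonal block gives $\bar XVw=\hat a$. The last block then reduces to $H+\sym(\bar WH')=0$. Taking the inner product with $H'$ gives $H'=0$. Hence $V=0$ and $a=0$.
\end{proof}

For $\zeta^+$ to stay bounded, $f$ must vanish to within $O(s^+)$. The next result measures how restrictive this is.

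\begin{proposition}\label{thin}
Among the pairs with a given regular path, there is a set $\Omega$ of $(N-1)$-dimensional Hausdorff measure zero that contains all late iterates of every infinite run with this path and $t_k\to0$.
\end{proposition}
\begin{proof}
Let $\zeta^1,\dots,\zeta^J$ be the zeros of $G$. Take small disjoint balls around the points $(0,\zeta^j,0)$, and let $\mathcal U_j$ be their parts with $0<s<\varepsilon\le1$. Let $\Omega$ be the set of pairs whose runs stay in $\bigcup\mathcal U_j$ forever. By Propositions \ref{center} and \ref{zeros}, it contains the late iterates in question.

Put $\sigma=(\log s,e)\in\R^{N-q}$. Take two runs in $\Omega$, let $\Delta$ denote their difference, and let $D_k=|\Delta\zeta_k|+|\Delta\sigma_k|$. Note that $|\Delta s_k|\le\varepsilon|\Delta\sigma_k|$. Suppose that both $k$th iterates lie in the same $\mathcal U_j$. Proposition \ref{local} gives
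\begin{equation}\label{cone}
|\Delta\sigma_{k+1}|\le CD_k,\qquad D_k\le C\varepsilon D_{k+1}+C|\Delta\sigma_k|,
\end{equation}
with $C\ge1$ independent of $\varepsilon$. The first inequality uses $\log s^+=2\log s-\frac12\log\omega$. The second uses the invertibility of $\partial f/\partial\zeta$ and the identity $v^+=s^+(2\zeta^+-c)$.

Put $\lambda=2C\varepsilon$, and fix $\varepsilon$ so that $2C^2\lambda\le1$ and $J\lambda<1$. If $|\Delta\sigma_k|\le D_k/(2C)$, then (\ref{cone}) gives
\[
D_k\le\lambda D_{k+1},\qquad |\Delta\sigma_{k+1}|\le D_{k+1}/(2C).
\]
The latter inequality also bounds $D_{k+1}$ by $2|\Delta\zeta_{k+1}|$, and hence by a constant $C'$. Consequently, if the two runs visit the same sets $\mathcal U_j$ at the times $0,\dots,r-1$, then
\[
D_0\le\max\{2C|\Delta\sigma_0|,\ C'\lambda^r\}.
\]
There are $J^r$ such sequences of visits. Divide a bounded range of $\sigma_0$ into cubes of side $\lambda^r$. The corresponding part of $\Omega$ is covered by $O(J^r\lambda^{-r(N-q)})$ sets of diameter $O(\lambda^r)$. The sum of the $(N-1)$th powers of the diameters is $O((J\lambda^{q-1})^r)$. It tends to zero because $q\ge2$.
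\end{proof}

Although it is thin, the set $\Omega$ is not empty.

\begin{proposition}\label{exists}
Every regular path has an initial iterate whose run is infinite and satisfies $\mu_{k+1}=O(\mu_k^2)$.
\end{proposition}
\begin{proof}
Apply Proposition \ref{local} at $\zeta^*=0$. By the inverse function theorem, $\zeta$, $\omega$ and $e^+$ are analytic functions of $(s,v^+,e)$ near the origin. We first show that $\partial e^+/\partial e$ has spectral radius less than one there.

For $s=0$ and small $e$, the equation $v^p/s=0$ has a solution $\zeta$ near zero. It makes the predicted point block diagonal, so it is the solution of $v^+=0$. The predicted point has $\bar\tau=\tau$ and $\bar S=S$. If $S=I$, the gap equation gives $\tau=1$, and (\ref{error}) gives $e^+=0$. Thus the differential depends only on the variation $\dot S$ of $S$. The last block of (\ref{error}) has the linearization
\[
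\dot W^++\sym(\bar W\dot S^+)=\sym\big((\bar W-I)\dot S\big),\qquad |\bar W-I|\le\beta .
\]
The inner product with $\dot S^+$ gives $(1-\beta)|\dot S^+|\le\beta|\dot S|$, which proves the claim. Hence, in a suitable norm and near the origin,
\begin{equation}\label{contract}
\|e^+\|\le\theta\|e\|+C(|s|+|v^+|),\qquad\theta<1 .
\end{equation}

Let $R$ bound $|2\zeta-c|/\sqrt\omega$ for $\zeta$ near zero and $\omega$ near $\omega^*$. Fix $e_0=0$ and a small $s_0>0$. Given vectors $a_k\in\R^q$ with $|a_k|\le R$, define $\zeta_k,\omega_k,e_{k+1}$ recursively by evaluating the above functions at $(s_k,s_k^2a_k,e_k)$, and put $s_{k+1}=s_k^2/\sqrt{\omega_k}$. By (\ref{contract}), all arguments are $O(s_0)$. The map
\[
(a_k)_{k\ge0}\mapsto\big((2\zeta_{k+1}-c)/\sqrt{\omega_k}\big)_{k\ge0}
\]
sends this product of closed balls to itself, and is continuous in the product topology. By the Schauder--Tychonoff theorem it has a fixed point. There $s_k^2a_k=s_{k+1}(2\zeta_{k+1}-c)$, so the points $(s_k,\zeta_k,e_k)$ form a run. Its initial iterate has $d=O(s_0)<\beta_1$, and $\mu_{k+1}=\mu_k^2/\omega_k$.
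\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $n\ge3$ and $n+1\le m\le n(n-1)/2+1$, and fix any $\beta_1,\beta_2$ allowed in Algorithm \ref{alg}. For almost all $A_1,\dots,A_m\in S^n$, one of the following holds for this algorithm on problem (\ref{P}).
\begin{enumerate}[(a)]
\item The problem is strictly feasible. From every initial iterate, the run is finite or $\mu_{k+1}=O(\mu_k^2)$.
\item The problem has a unique solution, strict complementarity holds, and the dual is strictly feasible. From almost every dual feasible initial iterate, and also from almost every initial iterate, the run is infinite and
\[
\limsup_{k\to\infty}\ \mu_{k+1}/\mu_k>0 .
\]
Nevertheless, some dual feasible initial iterates give infinite runs with $\mu_{k+1}=O(\mu_k^2)$.
\end{enumerate}
Case (b) occurs on a set of data of positive measure.
\end{theorem}
\begin{proof}
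The division into cases and the last sentence follow from Propositions \ref{generic} and \ref{cases} and Remark \ref{positive}.

(a) Take a positive definite $X^*\in L$. Then $\ip{X^*}{Y_k}=\mu_k\ip{X^*}{Y^\circ}$. With (\ref{bounded}), this puts $(X_k,Y_k/\mu_k)$ in a compact set of positive definite pairs. The inner product of (\ref{pred}) with $Y^p$ gives
\[
\Tr(XY^pY^{-1}Y^p)=\ip{X}{Y^p}=\mu\ip{X^\circ}{Y^p}.
\]
Hence $Y^p=O(\mu^2)$, and then $X^p-X=O(\mu)$. At parameter $t$, the predictor therefore changes $(X,Y/\mu)$ by $O(\mu/t)$. For a large constant $C$ and all $t\in[C\mu,1]$, it changes $d$ by less than $\beta_2-\beta_1$. So $t_k\le C\mu_k$.

(b) Fix a class of initial iterates. By Propositions \ref{rank} and \ref{regular} and Fubini's theorem, the following holds for almost all data and almost every path. The path is regular, and almost every initial iterate with this path satisfies the conclusion of Proposition \ref{rank}.

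Fix such a path and $k\ge1$. Near each of these initial iterates, the map to the $k$th iterate, restricted to the pairs with this path, has rank at least $N-1$. Its composition with some coordinate projection onto $\R^{N-1}$ is thus locally a submersion. By Proposition \ref{thin}, the projection of $\Omega$ is null in $\R^{N-1}$. So the initial iterates whose $k$th iterate lies in $\Omega$ form a null set.

Taking the union over $k$, we see that $t_k\to0$ holds only on a null set of initial iterates with this path. The condition $t_k\to0$ defines a Borel set, and Fubini's theorem gives the assertion for the whole class. Finally, Proposition \ref{exists}, applied to a regular path with $\Theta=0$, gives the exceptional initial iterates.
\end{proof}

\begin{remark}\label{gap}
Case (b) contradicts Theorem 4.1 of \cite{Sim}. That theorem is deduced from Theorem 5.1 of \cite{Sim1}. The hypothesis needed, as restated in the appendix of \cite{Sim}, is that $Y_0$ be orthogonal to the last group of rows of a constraint operator after block elimination. The rows of this operator span $L$. The last group spans the matrices in $L$ whose range is contained in the range of the strictly complementary primal solution. For our problems this span is $\R F$, and $\ip{F}{Y_0}>0$ for every positive definite $Y_0$. So the hypothesis fails, also when $Y_0$ is dual feasible. Dual feasibility leaves only one of the original rows with a nonzero residual, but the elimination adds this row to others.
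\end{remark}

\section{Conclusion}\label{sec:conc}

For almost all problems (\ref{P}) in the range (\ref{range}), we have decided when a set of initial iterates of positive measure gives superlinear convergence of the homogeneous algorithm with the dual HKM direction and the longest step. This happens exactly when the problem is strictly feasible, and then every initial iterate gives finite or quadratic convergence. When the rank-one solution is unique, the good initial iterates exist but form a null set, with or without dual feasibility.

The conclusion is the failure of (\ref{super}); we do not prove that every ratio $\mu_{k+1}/\mu_k$ is bounded away from zero. The theorem does not decide what happens on a prescribed null set of initial iterates, such as the exactly centered ones. Shorter predictor steps, other search directions and solutions of higher rank are also outside its scope.

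\appendix
\section{Appendix}

We prove Proposition \ref{rank}. The rank conditions involved are algebraic, so it will be enough to verify them at one point of one problem. No scaling is used here.

\subsection*{Reduction to one point}

Let $\mathcal Z$ be the set of tuples $z=(A_1,\dots,A_m,X,Y)$ with $X,Y\in\E$ positive definite. In the dual feasible class, use $(\kappa,y)$ in place of $Y$. In either class, $\mathcal Z$ is a connected open subset of a Euclidean space. (In the dual feasible class, it projects onto $\{y\ne0\}$ with convex fibers.)

Let $\Sigma=\{z\in\mathcal Z:d=\beta\}$. Its points have $X=\mu Y^{-1/2}(I+\beta H)Y^{-1/2}$ with $\mu>0$, $\Tr H=0$ and $|H|=1$. Hence $\Sigma$ is a connected analytic hypersurface. A rational function that is defined and nonzero at one point of $\Sigma$ is therefore so almost everywhere on $\Sigma$.

Let $\mathsf C$ be the corrector step, and let $\mathsf P_tz$ be the predicted point with parameter $t$, whose matrices we denote by $X(t),Y(t)$. Both maps are rational. Put
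\[
\varphi_z(t)=\Tr\big((X(t)Y(t)-t\mu I)^2\big)-\beta^2t^2\mu^2 .
\]
Call $z$ \emph{simple} if its data are independent and $\varphi_z$ is a quartic with four distinct nonzero complex roots. Near a simple point, each root $t(z)$ is analytic and defines a \emph{branch} $z\mapsto\mathsf P_{t(z)}z$, possibly complex valued. If also $d(z)<\beta$, the predictor step coincides locally with one branch. Indeed, $t_k=0$ would force $\varphi_z(0)=0$, so $t_k$ is the largest root in $(0,1)$.

\medskip
\noindent\textbf{Claim.} \emph{There is a point $z\in\Sigma$ such that $\mathsf Cz$ is simple and the composition of $\mathsf C|_\Sigma$ with each of the four branches has a differential of complex rank $\dim\Sigma$ at $z$.}
\medskip

Assume the claim. Append the differential of $d^2$ to that of the composition. This gives a matrix, rational in $(z,t)$, whose full column rank expresses the rank condition. Choose a linear combination of its maximal minors that is nonzero for all four roots at the given point. The product of its values over the four roots is rational in $z$. So the claim holds on an open subset $\Sigma'$ of full measure in $\Sigma$. At $\mathsf Cz$, each branch has rank at least $\dim\Sigma$. By the same argument, this is true at almost every point of $\mathcal Z$.

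Thus the first predictor step is almost everywhere a submersion into $\Sigma$. On $\Sigma'$, the corrector is an immersion, and the map to the next predicted point is a local diffeomorphism of $\Sigma$. Submersions pull null sets back to null sets. By induction, almost every initial point has an infinite run with all predicted points in $\Sigma'$. The map to the $k$th iterate then has rank $\dim\mathcal Z-1$. Fixing the data cannot enlarge its kernel, and Proposition \ref{rank} follows.

\subsection*{Proof of the claim}

Choose independent data orthogonal to $I/n-e_1e_1^T$, with $A_1=I$. Then $\diag(n,I)\in L$ and $\diag(-1,I)\in L^\perp$, and the pair $(I,I)$ is dual feasible. We have
\[
L=\R\diag(n,I)\oplus L',\qquad L^\perp=\R\diag(-1,I)\oplus L'',
\]
where $L'\oplus L''=\{\diag(0,H):\Tr H=0\}$.

We look for $z$ with these data and the path of $(I,I)$. The maps $\mathsf C$ and $\mathsf P_t$, for every complex $t\ne0$, preserve the data and the path. So it suffices to prove injectivity on variations that fix both. The pairs with this path are
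\[
(\mu I+U,\ \mu I+V),\qquad U\in L,\quad V\in L^\perp,\quad \nu\mu+\Tr(U+V)=\nu .
\]
This affine space is the sum of $L'\times L''$ and a plane of pairs $X=\diag(\tau,\xi I)$, $Y=\diag(\kappa,\eta I)$. Both steps preserve the plane. In its coordinates $(\xi,\eta)$,
\[
\mu=a_1\xi+a_2\eta-a_0,\qquad a_1=\frac n{n-1},\quad a_2=\frac12,\quad a_0=\Big(1+\frac1n\Big)a_1a_2,
\]
and $d^2=n\nu(\xi\eta/\mu-1)^2$. Put $\epsilon=\beta/\sqrt{n\nu}<1/n$. The conic $\mathcal H=\{\xi\eta=(1+\epsilon)\mu\}$ is irreducible, since $\epsilon\ne1/n$. Its points near $z_1=(a_0/a_1,0)$ with $\mu>0$ are positive definite pairs and lie in $\Sigma$. We show that all but finitely many of them satisfy the claim.

\emph{Variations along $\mathcal H$.} On $\mathcal H$, the corrector is
\[
\xi^+=\xi+a_2\delta,\qquad \eta^+=\eta-a_1\delta,\qquad \delta=\frac{\epsilon\mu}{a_1\xi-a_2\eta},
\]
and $\xi^+\eta^+=\mu-a_1a_2\delta^2$. The next predictor solves $\xi^p\eta^++\xi^+\eta^p=\xi^+\eta^+$ and $a_1\xi^p+a_2\eta^p=a_0$. Every point $(\xi_*,\eta_*)$ of the predictor line therefore satisfies
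\begin{equation}\label{line}
\xi_*\eta^++\xi^+\eta_*-\xi^+\eta^+=\frac{\xi^+\eta^+}{\mu}\,\mu_*,\qquad \mu_*=a_1\xi_*+a_2\eta_*-a_0 .
\end{equation}

No complex point lies on the predictor lines of infinitely many points of $\mathcal H$. Otherwise (\ref{line}) would be an identity on $\mathcal H$. Let $(\xi,\eta)$ tend along $\mathcal H$ to $z_1$, then to $(0,a_0/a_2)$, and then let $\xi\to\infty$. In all three limits $\xi^+\eta^+/\mu\to1$. In the first two $\delta\to0$, and in the third $\eta^+\to a_1$. We would obtain
\[
a_0\eta_*/a_1=\mu_*,\qquad a_0\xi_*/a_2=\mu_*,\qquad\eta_*=a_1 .
\]
These equations give $\mu_*=a_0$ and $\xi_*=a_2$, and then $a_0=a_1a_2$, which is false.

In particular, $\xi^p\eta^p$ does not vanish identically on $\mathcal H$, since only two points have $\mu=0$ and $\xi\eta=0$. The polynomial $\varphi_{\mathsf Cz}$ is $n\nu$ times the product of the two quadratics
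\[
\xi^p\eta^p(1-t)^2+c_\pm t,\qquad c_\pm=\xi^+\eta^+-(1\pm\epsilon)\mu .
\]
If $\mu\xi^p\eta^p\ne0$, they have no common root and no zero root. Their discriminants are $c_\pm(c_\pm-4\xi^p\eta^p)$. Near $z_1$ we have $c_\pm/\mu\to\mp\epsilon$ and
\[
\eta^p=\frac{\eta^+(a_1\xi^+-a_0)}{a_1\xi^+-a_2\eta^+}=O(\mu^2).
\]
So the discriminants do not vanish identically, and $\mathsf Cz$ is simple with finitely many exceptions. Each branch, composed with $\mathsf C$, is an algebraic function on $\mathcal H$ with values in the complexified plane. It is not constant, by the preceding paragraph. Its derivative is therefore nonzero with finitely many exceptions.

\emph{Variations in $L'\times L''$.} These do not change $\mu$ or $d^2$ to first order. Differentiating (\ref{corr}) shows that the corrector multiplies $L'$ by $1-\eta^+/\eta$ and $L''$ by $1-\xi^+/\xi$. Both factors are nonzero, since $\delta\ne0$. Differentiating (\ref{pred}) shows that $\mathsf P_t$ then multiplies them by $\xi(t)/\xi^+$ and $\eta(t)/\eta^+$, where $(\xi(t),\eta(t))=\mathsf P_t\mathsf Cz$. The resulting variations again lie in $L'\times L''$, so the roots of $\varphi$ do not change to first order. At each root, $\xi(t)\eta(t)=(1\pm\epsilon)t\mu\ne0$, so these two factors are nonzero as well.

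The differential of each composition thus maps $L'$ and $L''$ to themselves by nonzero scalars, and maps the tangent of $\mathcal H$ to a nonzero vector of the plane. It is injective, which proves the claim. \qed

\end{document}
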